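# A convex preference whose Clarke-Rockafellar and Greenberg-Pierskalla differentials disagree for every continuous utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cerreia-Vioglio, Maccheroni, and Marinacci proved that the Clarke-Rockafellar and Greenberg-Pierskalla differentials of a monotone, continuous, and quasiconcave functional on an M-space agree, up to normalization and closure, wherever the former is nonempty and omits zero. We show that a change of utility cannot remove this restriction. On each infinite dimensional space $B_0(S,\Sigma)$, $B(S,\Sigma)$, or $L^\infty(S,\Sigma,P)$, with $\Sigma$ a $\sigma$-algebra, we construct a monotone convex preference with a Lipschitz utility and $C^\infty$ indifference sets such that the Clarke-Rockafellar differential of *every* continuous utility is $\{0\}$ on a relatively open and dense subset of *every* indifference set. Once thick indifference sets are excluded, the least density of an M-space carrying such a preference is the continuum. On $L^\infty(S,\Sigma,P)$, there is one with the Lebesgue property if and only if $P$ is not purely atomic.

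## 1 Introduction

A question that goes back to de Finetti [9] and Fenchel [12] is which defects of a quasiconcave function can be cured by an increasing transformation. They asked it about the lack of concavity. We ask it about the disagreement between the Greenberg-Pierskalla differential, which is ordinal, and the Clarke-Rockafellar differential, which is not.

For a monotone, continuous, and quasiconcave functional $g$ on an M-space, Cerreia-Vioglio, Maccheroni, and Marinacci [4] proved that the normalized differentials satisfy
$$\partial^N_{GP}g(x)=\operatorname{cl}\left(\partial^N_{CR}g(x)\right),$$
provided $0\notin\partial_{CR}g(x)\neq\emptyset$. Some proviso is needed, as the cube of an expectation shows. That example, however, only reflects a poor choice of scale, and a cube root repairs it. One may thus hope that every monotone, continuous, and convex preference without thick indifference sets has a continuous utility for which the equality holds everywhere.

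Our main result, Theorem 1, shows that this is false on the usual infinite dimensional spaces of decision theory. We construct an arbitrarily small perturbation of a risk averse expected utility preference such that every continuous utility has strict derivative zero on a relatively open and dense subset of every indifference set. For each such utility, the proviso of [4] fails at all points and the equality fails on a dense $G_\delta$ set. Theorem 2 gives a variant in which, for every continuous utility, the equality also fails at points with a nonzero Clarke-Rockafellar differential. Corollary 1 shows that examples as in Theorem 1 approximate every preference of the class. Corollary 2 shows that neither the size of the space nor, under the Lebesgue property, the assumption on the probability can be improved.

The economic interest of the question lies in the identification of beliefs. The normalized Greenberg-Pierskalla differential at an act consists of the priors that support the preference there [5]. Clarke differentials are used to compute priors from a utility [13]. In the example of Theorem 1, each act has exactly one supporting prior, which lies between $\mu/3$ and $3\mu$ for a reference probability $\mu$. Yet, whichever continuous utility is adopted, its differential at a generic act says nothing about this prior. The formulas of [5] and [13] that pool the differentials of all acts are not affected.

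Three lines of earlier work are related to ours.

1. The closest result is the equality of [4], which was preceded by inclusions due to Penot [18] and to Daniilidis, Hadjisavvas, and Martinez-Legaz [8]. The later version [6] treats continuous quasiconcave functions on open convex subsets of normed spaces. Caro, Correa, and Hantoute [3] describe normal cones to sublevel sets through subdifferentials at nearby points. We are concerned with the differential at the point itself, for all continuous utilities of one preference.

2. Kannai [15] and Connell and Rasmusen [7] characterize the preferences that have a concave utility. Their obstructions already occur in finite dimension, where ours cannot. De Pascale and Pegon [11] show that separability matters in a different problem, the existence of quasiconvex potentials.

3. Clarke differentials are often as large as possible (see Borwein and Wang [2]). In Proposition 2, which serves to delimit our example, we use this phenomenon together with classical singular functions. It shows that a counterexample has to withstand singular changes of scale too.

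We know of no earlier preference without thick indifference sets for which the equality fails under all continuous utilities.

The construction lets an act encode an increasing function. We read a sequence of integers from the Rademacher coefficients of the act on disjoint events, and we use it to select an increasing function $\psi$. Every code can be written near every act, and it survives small perturbations in the supnorm. Where the code is that of $\psi$, we space the indifference sets so widely that $\psi\circ g$ is Lipschitz. Applying this to the cube root of a given utility makes the derivative of that utility vanish. We borrow two standard devices: the parametrization of a Polish space by sequences of integers [16, Theorem 7.9], and the implicit definition of a utility, as in Dekel [10].

## 2 Mathematical preliminaries

### 2.1 Basic notions

As in [4], an M-space $X$ is an Archimedean Riesz space with unit $e$, normed by $\|x\|=\inf\{\lambda\geq0:-\lambda e\leq x\leq\lambda e\}$. It need not be complete. Its *density* is the least cardinality of a dense subset, and $\mathfrak c$ is the cardinality of the continuum. The dual $X^*$ carries the weak* topology, in which $\Delta=\{\xi\in X_+^*:\langle\xi,e\rangle=1\}$ is compact.

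Let $\Sigma$ be a $\sigma$-algebra on a set $S$. We call $X$ *classical* if it is one of the following spaces, with $e=1_S$:

- the space $B_0(S,\Sigma)$ of simple measurable functions;
- the space $B(S,\Sigma)$ of bounded measurable functions;
- the space $L^\infty(S,\Sigma,P)$, where $P$ is a probability measure.

In these cases $\Delta$ consists of the finitely additive probabilities on $\Sigma$, which in the third case must vanish on the $P$-null sets.

We say that $\mu\in\Delta$ is *rich* if there are pairwise disjoint events $B,B',A_1,A_2,\ldots$ of positive probability, and measurable functions $r_{kj}$, with $k,j\geq1$, such that
$$|r_{kj}|=1_{A_k},\qquad\int r_{kj}\,d\mu=0,\qquad\int r_{ki}r_{kj}\,d\mu=0\quad\text{if }i\neq j.$$

**Lemma 1** *Let $X$ be classical.*

1. *If $\mu\in\Delta$ is countably additive and not purely atomic, then it is rich.*
2. *If $X$ is infinite dimensional, then $\Delta$ has a rich element.*

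Lemmas 1 and 2 are proved in the Appendix.

### 2.2 Quasiconcave functionals and their rescalings

Let $\mathcal Q(X)$ be the class of monotone, continuous, and quasiconcave functionals $g:X\to\mathbb R$ such that
$$g(x+se)>g(x)\qquad\forall x\in X,\ \forall s>0.\tag{1}$$
Condition (1) excludes thick indifference sets. If it fails, all utilities are constant on a common open set and our question is trivial. A functional is *normalized* if $g(ae)=a$ for all $a\in\mathbb R$. On $L^\infty(S,\Sigma,P)$, it has the *Lebesgue property* if $g(x_n)\to g(x)$ whenever $\{x_n\}$ is bounded and converges to $x$ almost surely.

A *rescaling* of $g\in\mathcal Q(X)$ is a functional $f=\varphi\circ g$, where $\varphi:g(X)\to\mathbb R$ is continuous and strictly increasing. It again belongs to $\mathcal Q(X)$. Since $a\mapsto g(ae)$ is a homeomorphism of $\mathbb R$ onto $g(X)$, the rescalings of $g$ are exactly the continuous utilities of the preference that $g$ represents.

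The differential of Greenberg and Pierskalla [14] is the cone
$$\partial_{GP}g(x)=\{\xi\in X_+^*:\forall y\in X\quad\langle\xi,y\rangle\leq\langle\xi,x\rangle\implies g(y)\leq g(x)\}.$$
It is the same for all rescalings. Its normalized version $\partial^N_{GP}g(x)=\Delta\cap\partial_{GP}g(x)$ is nonempty, convex, and compact [4, Proposition 2].

### 2.3 Nonsmooth differentials

Let $f\in\mathcal Q(X)$. Its Clarke and Clarke-Rockafellar derivatives [19] are
$$f^\circ(x;y)=\limsup_{x'\to x,\ s\downarrow0}\frac{f(x'+sy)-f(x')}{s},$$
$$f^\uparrow(x;y)=\sup_{\eta>0}\ \limsup_{x'\to x,\ s\downarrow0}\ \inf_{\|y'-y\|\leq\eta}\frac{f(x'+sy')-f(x')}{s}.$$
By monotonicity, the infimum is attained at $y-\eta e$. Hence
$$f^\uparrow(x;y)=\sup_{\eta>0}f^\circ(x;y-\eta e)\leq f^\circ(x;y).\tag{2}$$
We set
$$\partial_{CR}f(x)=\{\xi\in X^*:\langle\xi,\cdot\rangle\leq f^\uparrow(x;\cdot)\},\qquad\partial^N_{CR}f(x)=\{\xi/\|\xi\|_*:0\neq\xi\in\partial_{CR}f(x)\}.$$
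By [4, Lemma 4 and Proposition 3], we always have
$$\partial_{CR}f(x)\subseteq\partial_{GP}f(x)\cup\{0\}.\tag{3}$$
Theorems 1 and 2 of [4] state that, if $0\notin\partial_{CR}f(x)\neq\emptyset$, then
$$\partial^N_{GP}f(x)=\operatorname{cl}\left(\partial^N_{CR}f(x)\right)\quad\text{and}\quad\operatorname{cl}\left(\partial_{GP}f(x)\right)=\operatorname{cl}\left(\operatorname{cone}\partial_{CR}f(x)\right).\tag{4}$$
We call $g\in\mathcal Q(X)$ *reconcilable* if some rescaling of $g$ satisfies (4) at every point.

We say that $f$ is *flat* at $x$ if its strict derivative there is zero, that is, if for each $\eta>0$ it is $\eta$-Lipschitz on some neighborhood of $x$. These points form a $G_\delta$ set $Z(f)$. If $x\in Z(f)$, then $f^\uparrow(x;\cdot)=0$. Thus $\partial_{CR}f(x)=\{0\}$ and both equalities in (4) fail.

A *slope of $f$ in $U\subseteq X$* is a number $(f(z+se)-f(z))/s$ with $s>0$ and $z,z+se\in U$.

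**Lemma 2** *Let $f\in\mathcal Q(X)$ be such that its slopes in each nonempty open set have infimum $0$.*

1. *For all $x\in X$, we have $0\in\partial_{CR}f(x)$.*
2. *If its slopes in each nonempty open set are also unbounded, then $\partial_{CR}f(x)=\partial_{GP}f(x)\cup\{0\}$ for all $x\in X$.*

## 3 Results

We begin with the coding lemma. Let $\mathcal C$ be the convex set of continuous nondecreasing functions $\psi:\mathbb R\to[0,1]$, with the uniform distance. It is complete and separable, being isometric to a closed subset of $C([-\infty,\infty])$. Given $\mu\in\Delta$ on a classical space, put
$$L(x,y)=\int\operatorname{sech}^2(x)\,|y|\,d\mu,\qquad Q(x,y)=\int\operatorname{sech}^2(x)\,y^2\,d\mu.$$
Then $L(x,y)\leq\int|y|\,d\mu$, and $L^2\leq Q$ by the Cauchy-Schwarz inequality.

The symbol $D$ denotes Fréchet differentiation in $x$. We say that $F:X\times\mathbb R\to\mathbb R$ is *$K$-controlled* if each $F(\cdot,t)$ is $C^\infty$ and, for all $x$, $y$, and $t$,
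$$|DF(x,t)[y]|\leq KL(x,y),\qquad|D^2F(x,t)[y,y]|\leq KQ(x,y).$$

**Lemma 3** *Let $X$ be classical, $\mu\in\Delta$ rich, and $\delta>0$. There is $\Psi_\delta:X\times\mathbb R\to[0,1]$ with the following properties.*

1. *The function $\Psi_\delta(x,\cdot)$ belongs to $\mathcal C$, depends only on the restriction of $x$ to $\bigcup_kA_k$, and is zero if $x$ is constant.*
2. *$\Psi_\delta$ is $K_\delta$-controlled for some $K_\delta<\infty$, and each $D^m\Psi_\delta$ is bounded on $X\times\mathbb R$.*
3. *If $\psi\in\mathcal C$ and $\tanh\|x\|+3\delta<1$, then there is $x'\in X$ such that $\|\tanh x'-\tanh x\|\leq3\delta$ and*
$$\|z-x'\|<\delta/2\implies\Psi_\delta(z,\cdot)=\psi.$$

**Proof.** *Step 1: reading a code.* Define
$$c_{kj}(x)=\frac1{\mu(A_k)}\int\tanh(x)\,r_{kj}\,d\mu.$$
These functions are $1$-Lipschitz and vanish at constants. They are $C^\infty$, with $\|D^mc_{kj}\|\leq\sup|\tanh^{(m)}|$. Since $\tanh'=\operatorname{sech}^2$ and $|\tanh''|\leq2\operatorname{sech}^2$,
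$$|Dc_{kj}(x)[y]|\leq\frac{L(x,y)}{\mu(A_k)},\qquad|D^2c_{kj}(x)[y,y]|\leq\frac{2Q(x,y)}{\mu(A_k)}.\tag{5}$$
Bessel's inequality, which only requires finite additivity, gives
$$\sum_{j\geq1}c_{kj}(x)^2\leq1\qquad\forall k\geq1.\tag{6}$$

Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$. Put $\theta_{kj}=\beta\circ c_{kj}$ and
$$b_{k0}=\prod_{i\geq1}(1-\theta_{ki}),\qquad b_{kj}=\theta_{kj}\prod_{i>j}(1-\theta_{ki})\quad\text{for }j\geq1.$$
By (6), for given $x$ and $k$ only finitely many $\theta_{kj}(x)$ are nonzero. The weights $b_{kj}$, $j\geq0$, are nonnegative and their sum telescopes to $1$. This remains true if the nonzero $\theta_{kj}(x)$ are replaced by arbitrary numbers in $[0,1]$. For a string $\sigma=(j_1,\ldots,j_k)$ of nonnegative integers, let $b_\sigma=b_{1j_1}\cdots b_{kj_k}$.

*Step 2: assigning functions to codes.* Let $d_1=1$ and $0<d_k\leq2^{-k}$ for $k\geq2$. These radii will be specified in Step 3. We define $\psi_\sigma\in\mathcal C$ by induction on the length $|\sigma|$, starting with $\psi_\emptyset=0$.

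If $|\sigma|=k-1$, put $\psi_{\sigma0}=\psi_\sigma$. Choose a countable dense subset of
$$\{\psi\in\mathcal C:\|\psi-\psi_\sigma\|_\infty\leq d_k\},$$
and let $\psi_{\sigma1},\psi_{\sigma2},\ldots$ list each of its elements infinitely often. Define
$$G_k(x,t)=\sum_{|\sigma|=k}b_\sigma(x)\psi_\sigma(t),\qquad G_0=0.$$
For each $x$ this is a finite convex combination, so $G_k(x,\cdot)\in\mathcal C$. If $\sigma^-$ denotes $\sigma$ without its last entry, then
$$F_k:=G_k-G_{k-1}=\sum_{|\sigma|=k}b_\sigma\,(\psi_\sigma-\psi_{\sigma^-}),\qquad|F_k|\leq d_k.$$
Thus $G_k$ converges uniformly to a function $\Psi_\delta$, with $\Psi_\delta(x,\cdot)\in\mathcal C$. It depends on $x$ only through the $c_{kj}(x)$. At a constant $x$ all the $b_{k0}$ equal $1$, so $G_k(x,\cdot)=\psi_{0\cdots0}=0$. This proves point 1.

*Step 3: choosing the radii.* Fix $k$, $t$, and $x_0$, and let
$$J=\{(i,j):i\leq k\text{ and }c_{ij}(x_0)>\delta/2\}.$$
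By (6), $J$ has at most $n_k=4k/\delta^2$ elements. On the ball $\|x-x_0\|<\delta/2$, all the $\theta_{ij}$ with $i\leq k$ and $(i,j)\notin J$ vanish. On that ball, therefore,
$$F_k(x,t)=\Pi\left((\theta_{ij}(x))_{(i,j)\in J}\right),$$
where $\Pi$ is a polynomial that is affine in each variable. By Step 1, $|\Pi|\leq d_k$ on $[0,1]^J$. A partial derivative of $\Pi$ of order $m$ is either zero or an $m$-fold difference of values of $\Pi$ on this cube. Hence it is bounded there by $2^md_k$.

Let $a_k=\max_{i\leq k}1/\mu(A_i)$, and let $M$ bound $|\beta'|$ and $|\beta''|$. By (5), the chain rule, and $L^2\leq Q$,
$$|DF_k[y]|\leq2d_kn_kMa_k\,L,$$
$$|D^2F_k[y,y]|\leq d_k\left(4n_k^2M^2a_k^2+2n_kM(a_k^2+2a_k)\right)Q.$$
So $F_k$ is $C_kd_k$-controlled for a constant $C_k$. The chain rule also gives $\|D^mF_k\|\leq C_{k,m}d_k$ for every $m$. The constants $C_k$ and $C_{k,m}$ do not depend on $x_0$, $t$, the radii, or the functions $\psi_\sigma$. We may therefore take
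$$d_k=\frac{2^{-k}}{\max\{1,C_k,C_{k,1},\ldots,C_{k,k}\}}\qquad\forall k\geq2.$$
Then $\sum_kD^mF_k$ is a uniformly convergent series of bounded terms for every $m$. Point 2 follows, with $K_\delta=C_1+1$.

*Step 4: writing a code.* Let $x$ and $\psi$ be as in point 3. By (6), there are integers $m_k\geq1$ such that $|c_{kj}(x)|\leq\delta/2$ for all $j\geq m_k$. Since $\|\psi-\psi_\emptyset\|_\infty\leq d_1$, Step 2 allows us to choose successively $j_k\geq m_k$ with
$$\|\psi-\psi_{j_1\cdots j_k}\|_\infty\leq d_{k+1}.$$
The events $A_k$ are disjoint, so the pointwise sum $r=\sum_kr_{kj_k}$ is measurable and takes values in $\{-1,0,1\}$. Define
$$x'=\tanh^{-1}(\tanh x+3\delta r).$$
This function is bounded, and it is simple if $x$ is. Thus $x'\in X$. By orthogonality,
$$c_{kj_k}(x')=c_{kj_k}(x)+3\delta,\qquad c_{kj}(x')=c_{kj}(x)\quad\text{if }j\neq j_k.$$
If $\|z-x'\|<\delta/2$, then $c_{kj_k}(z)\geq2\delta$ and $c_{kj}(z)\leq\delta$ for all $j>j_k$. It follows that $b_{kj_k}(z)=1$ for all $k$. Hence $G_k(z,\cdot)=\psi_{j_1\cdots j_k}$, which converges to $\psi$. ■

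**Proposition 1** *Let $X$ be classical, $\mu\in\Delta$ rich, and $\varepsilon>0$. There is a $\frac12$-controlled function $\Psi:X\times\mathbb R\to[0,\varepsilon]$ such that $\Psi(x,\cdot)$ is continuous and nondecreasing for all $x$, and zero for constant $x$. Moreover, for each $\psi\in\mathcal C$ there is an open and dense set $O_\psi\subseteq X$ such that:*

1. *if $x\in O_\psi$ and $y\in X$ vanishes outside $B\cup B'$, then $x+y\in O_\psi$;*
2. *for each $x\in O_\psi$ there are a neighborhood $U$ of $x$ and $w>0$ such that $\Psi(z,\cdot)-w\psi$ is nondecreasing for all $z\in U$.*

**Proof.** Choose numbers $w_n>0$ so small that
$$\sum_nw_n\leq\varepsilon,\qquad\sum_nw_nK_{1/n}\leq\frac12,\qquad w_n\sup\|D^m\Psi_{1/n}\|\leq2^{-n}\quad\text{for }m\leq n.$$
By Lemma 3, $\Psi=\sum_nw_n\Psi_{1/n}$ satisfies the first assertion. Put
$$O_\psi=\bigcup_n\operatorname{int}\{z\in X:\Psi_{1/n}(z,\cdot)=\psi\}.$$
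This set is open. It satisfies point 1 because $B\cup B'$ is disjoint from all the $A_k$. It satisfies point 2, with $w=w_n$, because every summand of $\Psi(z,\cdot)$ is nondecreasing.

Given $x$, point 3 of Lemma 3 provides, for all large $n$, a point $x_n'\in O_\psi$ with $\|\tanh x_n'-\tanh x\|\leq3/n$. Since $\tanh^{-1}$ is Lipschitz on compact subsets of $(-1,1)$, we have $x_n'\to x$. Thus $O_\psi$ is dense. ■

From now on, $u(a)=3a-\log\cosh a$. Note that $2<u'<4$ and $u''=-\operatorname{sech}^2$. By Lemma 1, the next theorem applies to every infinite dimensional classical space. On $L^\infty([0,1])$, one can take Lebesgue measure for $\mu$.

**Theorem 1** *Let $X$ be classical, $\mu\in\Delta$ rich, and $\varepsilon>0$. There is a normalized $g\in\mathcal Q(X)$ with the following properties.*

1. *For all $x,y\in X$,*
$$|g(x)-g(y)|\leq3\int|x-y|\,d\mu\qquad\text{and}\qquad0\leq u^{-1}\left(\int u(x)\,d\mu\right)-g(x)\leq\varepsilon.$$
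2. *Each set $\{g=t\}$ is the zero set of a concave $C^\infty$ function whose derivative never vanishes. For each $x$, the set $\partial^N_{GP}g(x)$ is a singleton $\{p_x\}$, and $\mu/3\leq p_x\leq3\mu$.*
3. *For every rescaling $f$ of $g$ and every $t\in\mathbb R$, the set $Z(f)$ contains a relatively open and dense subset of $\{g=t\}$.*

*Consequently, for every rescaling $f$, we have $0\in\partial_{CR}f(x)$ for all $x\in X$, and both equalities in (4) fail on the dense $G_\delta$ set $Z(f)$.*

**Proof.** With $\Psi$ as in Proposition 1, define
$$H(x,t)=\int u(x)\,d\mu-u(t)-\Psi(x,t).$$
The function $H(\cdot,t)$ is $C^\infty$. It is concave, because $D^2H[y,y]\leq-Q+Q/2\leq0$. Moreover,
$$\frac32\int y\,d\mu\leq DH(x,t)[y]\leq\frac92\int y\,d\mu\qquad\forall y\geq0.\tag{7}$$
In particular, $|H(x,t)-H(y,t)|\leq\frac92\int|x-y|\,d\mu$. The function $H(x,\cdot)$ is continuous, and
$$H(x,t)-H(x,t')\geq2(t'-t)+\Psi(x,t')-\Psi(x,t)\geq2(t'-t)\qquad\text{if }t\leq t'.\tag{8}$$
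It therefore has a unique zero, which we call $g(x)$.

The numbers $g(x)-t$ and $H(x,t)$ have the same sign. Hence $g$ is quasiconcave, and by (7) it is monotone and satisfies (1). It is normalized because $H(te,t)=0$. For all $z$ and $z'$, we also have
$$|H(z,g(z))-H(z,g(z'))|=|H(z',g(z'))-H(z,g(z'))|\leq\frac92\int|z-z'|\,d\mu.\tag{9}$$

1\. The first inequality follows from (8) and (9). In particular, $g$ is continuous, so $g\in\mathcal Q(X)$. The other inequalities follow from $u'>2$ and
$$\int u(x)\,d\mu-u(g(x))=\Psi(x,g(x))\in[0,\varepsilon].$$

2\. The set $\{g=t\}$ is the zero set of $H(\cdot,t)$, whose derivative does not vanish by (7). Let $t=g(x)$ and $p_x=DH(x,t)/DH(x,t)[e]$. By (7), $p_x\in\Delta$ and $\mu/3\leq p_x\leq3\mu$.

If $\langle p_x,y-x\rangle\leq0$, concavity gives $H(y,t)\leq0$, that is, $g(y)\leq t$. So $p_x\in\partial^N_{GP}g(x)$. Conversely, let $\xi\in\partial^N_{GP}g(x)$ and $y\in\ker\xi$. Then $H(x+sy,t)\leq0=H(x,t)$ for all real $s$, so $y\in\ker p_x$. Since both functionals equal $1$ at $e$, we get $\xi=p_x$.

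3\. Let $f=\varphi\circ g$ and fix $t$. Using the real cube root, define $\psi\in\mathcal C$ by
$$\psi(a)=\frac12+\max\left\{-\frac12,\ \min\left\{\frac12,\ (\varphi(a)-\varphi(t))^{1/3}\right\}\right\}.\tag{10}$$
We show that the relatively open set $O_\psi\cap\{g=t\}$ is contained in $Z(f)$ and is dense in $\{g=t\}$.

Let $x$ belong to this set, and take $U$ and $w$ from Proposition 1. By (8) and (9),
$$w\,|\psi(g(z))-\psi(g(z'))|\leq\frac92\|z-z'\|\qquad\forall z,z'\in U.$$
Thus $h=\psi\circ g-\frac12$ is Lipschitz on $U$, and $h(x)=0$. Near $x$ the truncation in (10) is inactive, so $f=\varphi(t)+h^3$. For $z$ and $z'$ near $x$, this gives
$$|f(z)-f(z')|\leq\frac{27}{2w}\max\{h(z)^2,h(z')^2\}\,\|z-z'\|.$$
The maximum tends to $0$ as $z,z'\to x$. Hence $f$ is flat at $x$.

Now let $x$ be any point with $g(x)=t$, and let $\eta>0$. Choose $x'\in O_\psi$ with $\|x'-x\|\leq\eta$, so that $|H(x',t)|\leq9\eta/2$. By (7), the function $\lambda\mapsto H(x'+\lambda1_B,t)$ increases at rate at least $3\mu(B)/2$. It therefore vanishes at some $\lambda$ with $|\lambda|\leq3\eta/\mu(B)$. The point $x'+\lambda1_B$ belongs to $O_\psi\cap\{g=t\}$ and lies within $\eta+3\eta/\mu(B)$ of $x$. This proves point 3.

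Every point lies on some level set, so $Z(f)$ is dense in $X$. The slopes of $f$ in each nonempty open set thus have infimum $0$, and Lemma 2 gives $0\in\partial_{CR}f(x)$ for all $x$. ■

**Remark 1** The set $Z(f)$ cannot have interior points, since $f$ would then be constant on a ball, contrary to (1). For the same reason, the Lipschitz functional $g$ cannot be replaced by a $C^1$ one, for which $Z(g)$ would be closed as well as dense.

**Remark 2** In [4], functionals are defined on the open set $X(I)$ of elements that lie between two constants of an open interval $I$. Our $g$ maps $X(I)$ onto $I$, and point 3 holds for this restriction too. Indeed, a continuous and strictly increasing function on $I$ agrees, near any given $t\in I$, with one defined on $\mathbb R$.

In Theorem 1, the equality fails because there is no nonzero differential to normalize. The next result shows that setting such points aside is not enough.

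**Theorem 2** *Let $X$ be an infinite dimensional classical space. There are a normalized Lipschitz functional $\hat g\in\mathcal Q(X)$ and $\pi\in\Delta$ with the following property. For every rescaling $\hat f$ of $\hat g$, there is a dense set of levels $t\in\mathbb R$ such that, at some $x$ with $\hat g(x)=t$,*
$$\partial^N_{CR}\hat f(x)=\{\pi\}\subsetneq\partial^N_{GP}\hat f(x).$$

**Proof.** Take a rich $\mu$ and the functional $g$ of Theorem 1. Let $\pi=\mu(\cdot\mid B')$ and
$$\hat g(x)=\min\{g(x),\langle\pi,x\rangle\}.$$
This functional is normalized and Lipschitz, and belongs to $\mathcal Q(X)$. If $\hat f=\varphi\circ\hat g$, then $\hat f=\min\{f_1,f_2\}$, where $f_1=\varphi\circ g$ and $f_2=\varphi(\langle\pi,\cdot\rangle)$.

A continuous function with zero right derivative on an interval is constant there. So the upper right derivative of $\varphi$ is positive on a dense set. Fix $t$ in this set and a number $\lambda$ with
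$$0<\lambda<\limsup_{s\downarrow0}\frac{\varphi(t+s)-\varphi(t)}s.$$
Define $\psi$ by (10). Take a point of $O_\psi$, change it to $t$ on $B'$, and add the multiple of $1_B$ that makes $H(\cdot,t)$ vanish. We obtain $x\in O_\psi$ with $g(x)=\langle\pi,x\rangle=t$. By the proof of Theorem 1, $f_1$ is flat at $x$.

Both $\pi$ and $p_x$ belong to $\partial^N_{GP}\hat g(x)$, because both terms of the minimum are active at $x$. They differ, since $p_x(B)>0=\pi(B)$.

If $\langle\pi,y\rangle\leq0$ and $s>0$, then
$$\hat f(x'+sy)-\hat f(x')\leq\max\{f_1(x'+sy)-f_1(x'),0\}.$$
Flatness gives $\hat f^\uparrow(x;y)\leq0$. Hence each element of $\partial_{CR}\hat f(x)$ is a nonnegative multiple of $\pi$.

It remains to show that $\lambda\pi\in\partial_{CR}\hat f(x)$. Let $r>0$. By (7), $\hat f=f_1$ near $x-r1_B$ and $\hat f=f_2$ near $x+r1_B$. Take difference quotients at $x-r1_B$ and let $r\downarrow0$. By flatness and (2), we get $\hat f^\uparrow(x;y)\geq0$ for all $y$. If $0<\eta<\langle\pi,y\rangle$, the quotients at $x+r1_B$, where $\langle\pi,\cdot\rangle$ still equals $t$, give
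$$\hat f^\circ(x;y-\eta e)\geq\lambda(\langle\pi,y\rangle-\eta).$$
By (2), we conclude that $\hat f^\uparrow(x;y)\geq\lambda\langle\pi,y\rangle$ for all $y$. ■

Expected utility plays no special role in point 3 of Theorem 1.

**Corollary 1** *Let $X$ be an infinite dimensional classical space, $g_0\in\mathcal Q(X)$ normalized, and $\kappa>0$. There is a normalized Lipschitz functional $g_1\in\mathcal Q(X)$ that satisfies point 3 of Theorem 1 and*
$$g_0(x-\kappa\|x\|e)\leq g_1(x)\leq g_0(x+\kappa\|x\|e)\qquad\forall x\in X.$$

**Proof.** Let $\rho(x,t)$ be the unique $s$ with $g_0(x-se)=t$. This is the benefit function of Luenberger [17]. The function $\rho(\cdot,t)$ is monotone and satisfies $\rho(x+ae,t)=\rho(x,t)+a$, so it is $1$-Lipschitz. It is concave because $\{g_0\geq t\}$ is convex. Moreover, $\rho(x,\cdot)$ is continuous and decreasing, and $\rho(te,t)=0$.

Let $H_1=H+9\rho/\kappa$, with $H$ as in the proof of Theorem 1. Then $H_1$ satisfies (8) and vanishes at each $(te,t)$. In $x$, it is concave, monotone, and Lipschitz, and it increases at least as fast as $H$ along $e$ and $1_B$. The zero $g_1(x)$ of $H_1(x,\cdot)$ therefore defines a normalized Lipschitz element of $\mathcal Q(X)$. Inequality (9) holds for $H_1$ and $g_1$, with right side $(9/2+9/\kappa)\|z-z'\|$. The proof of point 3 then applies with this constant in place of $9/2$.

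Finally, let $t=g_1(x)$. Since $|t|\leq\|x\|$,
$$|\rho(x,t)|=\frac\kappa9|H(x,t)-H(te,t)|\leq\frac\kappa2\|x-te\|\leq\kappa\|x\|.$$
The stated inequalities follow from $t=g_0(x-\rho(x,t)e)$. ■

To see that our assumptions are needed, we record two cases in which a singular rescaling does restore the equality.

**Proposition 2** *Let $X$ be an M-space and $g\in\mathcal Q(X)$. Then $g$ is reconcilable if either of the following conditions holds:*

*(i) the density of $X$ is less than $\mathfrak c$;*

*(ii) $\inf_{\|x\|\leq R}\,(g(x+se)-g(x))>0$ for all $R,s>0$.*

**Proof.** We first find a dense set $E\subseteq X$, a Borel set $N\subseteq\mathbb R$, and a nonatomic, locally finite Borel measure $\nu$ with full support, such that $\nu(\mathbb R\setminus N)=0$ and
$$\{s\in\mathbb R:g(z+se)\in N\}\text{ is Lebesgue null}\qquad\forall z\in E.\tag{11}$$

Assume (i), and let $E$ be dense with $|E|<\mathfrak c$. For $p\in(0,1)$, let $N_p$ be the set of reals whose fractional part has the binary digit $1$ with limiting frequency $p$. Let $\nu_p$ be the periodic extension of the law on $[0,1)$ under which the digits are independent and equal $1$ with probability $p$. It is nonatomic, has full support, and is concentrated on $N_p$ (see [1, Section 31]).

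For fixed $z$, the Borel sets $\{s:g(z+se)\in N_p\}$ are disjoint, so only countably many have positive Lebesgue measure. Since $|E|\cdot\aleph_0<\mathfrak c$, some $N_p$ satisfies (11).

Assume (ii), and let $E=X$. Put
$$\ell_n=\inf_{\|x\|\leq n}\left(g(x+2^{-n}e)-g(x)\right)>0.$$
Enumerate the rationals as $q_1,q_2,\ldots$, and let $J_{ni}$ be the open interval with center $q_i$ and length $\ell_{n+i}$. The set $N=\bigcap_n\bigcup_iJ_{ni}$ is a dense $G_\delta$, so it contains a Cantor set in each rational interval. A mixture, with positive weights, of nonatomic probabilities on these Cantor sets gives $\nu$.

By the choice of $\ell_{n+i}$, the set $\{s:\|z+se\|\leq n,\ g(z+se)\in J_{ni}\}$ has diameter at most $2^{-n-i}$. Hence $\{s:\|z+se\|\leq n,\ g(z+se)\in N\}$ has measure at most $2^{-n}$. These last sets increase with $n$, which proves (11).

In either case, let $\varphi$ be a continuous and strictly increasing function with Stieltjes measure $\nu$, and put $f=\varphi\circ g$. For $z\in E$, the function $s\mapsto f(z+se)$ is strictly increasing, and by (11) its Stieltjes measure is singular. Thus its derivative is zero almost everywhere, and it is Lipschitz on no interval. Since $E$ is dense, point 2 of Lemma 2 gives $\partial_{CR}f(x)=\partial_{GP}f(x)\cup\{0\}$ for all $x$. As $\partial^N_{GP}f(x)$ is nonempty and closed, (4) follows. ■

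**Corollary 2** *The following statements hold.*

1. *If $X$ is classical, all elements of $\mathcal Q(X)$ are reconcilable if and only if $X$ is finite dimensional.*
2. *If $X=L^\infty(S,\Sigma,P)$, all elements of $\mathcal Q(X)$ with the Lebesgue property are reconcilable if and only if $P$ is purely atomic.*
3. *The least density of an M-space $X$ for which some element of $\mathcal Q(X)$ is not reconcilable is $\mathfrak c$.*

**Proof.** 1. A finite dimensional space satisfies condition (i) of Proposition 2. If $X$ is infinite dimensional, apply Lemma 1 and Theorem 1.

2\. If $P$ is not purely atomic, apply Theorem 1 with $\mu=P$. The resulting functional has the Lebesgue property, by point 1 of that theorem and dominated convergence.

If $P$ is purely atomic, it has at most countably many atoms. Every bounded sequence then has an almost surely convergent subsequence. Under the Lebesgue property, the infimum in condition (ii) of Proposition 2 is therefore attained. It is positive by (1).

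3\. By Proposition 2, the density of such a space is at least $\mathfrak c$. The space $L^\infty([0,1])$ has cardinality $\mathfrak c$, and Theorem 1 applies to it. ■

**Remark 3** Point 3 does not rely on the continuum hypothesis. We do not know whether every M-space of density at least $\mathfrak c$ carries a functional that is not reconcilable.

## 4 Appendix

**Proof of Lemma 1.** 1. There is an event of positive probability that contains no atom. Each of its subevents can be split into two parts of equal probability. By successive splitting, we find in it disjoint events $B,B',A_1,A_2,\ldots$ of positive probability. Now halve each $A_k$ repeatedly. At stage $j$, let $r_{kj}$ be $1$ on one half and $-1$ on the other half of each cell of stage $j-1$, and $0$ outside $A_k$. These functions have the required properties.

2\. The algebra $\Sigma$, taken modulo null sets in the case of $L^\infty$, is infinite. Thus there are disjoint events $S_1,S_2,\ldots$ whose indicators are nonzero in $X$. Choose $P_i\in\Delta$ with $P_i(S_i)=1$, and let $\mu\in\Delta$ be a cluster point of the averages $n^{-1}\sum_{i\leq n}P_i$. If $T$ is a periodic set of positive integers, then $\mu(\bigcup_{i\in T}S_i)$ is the asymptotic density of $T$.

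Let $B,B',A_1,A_2,\ldots$ be the unions that correspond, in this order, to the sets $T_m=\{2^m(2l+1):l\geq0\}$, for $m=0,1,2,\ldots$ On $S_i$, with $i=2^{k+1}(2l+1)$, put
$$r_{kj}=(-1)^{\lfloor l/2^{j-1}\rfloor},$$
and put $r_{kj}=0$ outside $A_k$. Over a period, all patterns of finitely many binary digits of $l$ occur equally often. The required integrals therefore vanish. ■

**Proof of Lemma 2.** 1. Fix $x$ and $y$, and let $M=\|y\|+1$. There are $z_n\to x$ and $s_n\downarrow0$ such that $(f(z_n+s_ne)-f(z_n))/s_n\to0$. Taking base points $z_n+s_ne$ and steps $s_n/M$, we get $f^\circ(x;-Me)\geq0$. By (2) and monotonicity,
$$f^\uparrow(x;y)\geq f^\circ(x;y-e)\geq f^\circ(x;-Me)\geq0.$$

2\. Let $\xi\in\partial_{GP}f(x)$. In view of (3) and point 1, it is enough to prove that $f^\uparrow(x;y)=\infty$ whenever $\langle\xi,y\rangle>0$.

Choose $\eta>0$ with $\langle\xi,y-3\eta e\rangle\geq0$, and put $v=y-2\eta e$. For each $r>0$, we have $\langle\xi,x-rv+r\eta e\rangle\leq\langle\xi,x\rangle$. By (1),
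$$f(x-rv)<f(x-rv+r\eta e)\leq f(x).$$
By continuity, there is an open ball $U$ around $x-rv$, of diameter at most $\eta r$, on which $f(z+rv)>f(z)$. Quasiconcavity gives
$$f(z+sv)\geq f(z)\qquad\forall z\in U,\ \forall s\in[0,r].$$
Since the slopes in $U$ are unbounded, there are $z$ and $s>0$ with $z,z+s\eta e\in U$ and $f(z+s\eta e)-f(z)\geq s/r$. The bound on the diameter gives $s\leq r$. Hence
$$f(z+s(y-\eta e))=f(z+s\eta e+sv)\geq f(z+s\eta e)\geq f(z)+\frac sr.$$
As $r\downarrow0$, we have $z\to x$ and $s\to0$. Thus $f^\circ(x;y-\eta e)=\infty$, and (2) completes the proof. ■

## References

[1] P. Billingsley, *Probability and measure*, 3rd ed., Wiley, New York, 1995.

[2] J. M. Borwein and X. Wang, Lipschitz functions with maximal Clarke subdifferentials are generic, *Proceedings of the American Mathematical Society*, 128, 3221–3229, 2000.

[3] S. Caro, R. Correa, and A. Hantoute, Normal cones to sublevel sets of convex and quasi-convex supremum functions, arXiv:2602.10342, 2026.

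[4] S. Cerreia-Vioglio, F. Maccheroni, and M. Marinacci, On the equality of Clarke-Rockafellar and Greenberg-Pierskalla differentials for monotone and quasiconcave functionals, IGIER Working Paper 561, 2015.

[5] S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci, and L. Montrucchio, Uncertainty averse preferences, *Journal of Economic Theory*, 146, 1275–1330, 2011.

[6] S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci, and L. Montrucchio, On the equality of Clarke and Greenberg-Pierskalla differentials, *Journal of Convex Analysis*, 29, 459–480, 2022.

[7] C. Connell and E. B. Rasmusen, Concavifying the quasiconcave, *Journal of Convex Analysis*, 24, 1239–1262, 2017.

[8] A. Daniilidis, N. Hadjisavvas, and J.-E. Martinez-Legaz, An appropriate subdifferential for quasiconvex functions, *SIAM Journal on Optimization*, 12, 407–420, 2002.

[9] B. de Finetti, Sulle stratificazioni convesse, *Annali di Matematica Pura e Applicata*, 30, 173–183, 1949.

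[10] E. Dekel, An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom, *Journal of Economic Theory*, 40, 304–318, 1986.

[11] L. De Pascale and P. Pegon, The quasi-convex Rockafellar theorem, arXiv:2610.20542, 2026.

[12] W. Fenchel, Convex cones, sets, and functions, *mimeo*, Princeton University, 1953.

[13] P. Ghirardato and M. Siniscalchi, Ambiguity in the small and in the large, *Econometrica*, 80, 2827–2847, 2012.

[14] H. J. Greenberg and W. P. Pierskalla, Quasiconjugate functions and surrogate duality, *Cahiers du Centre d'Études de Recherche Opérationnelle*, 15, 437–448, 1973.

[15] Y. Kannai, Concavifiability and constructions of concave utility functions, *Journal of Mathematical Economics*, 4, 1–56, 1977.

[16] A. S. Kechris, *Classical descriptive set theory*, Springer, New York, 1995.

[17] D. G. Luenberger, Benefit functions and duality, *Journal of Mathematical Economics*, 21, 461–481, 1992.

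[18] J.-P. Penot, Are generalized derivatives useful for generalized convex functions?, in *Generalized Convexity, Generalized Monotonicity: Recent Results*, eds. J.-P. Crouzeix, J.-E. Martinez-Legaz, and M. Volle, Kluwer, Dordrecht, 1998.

[19] R. T. Rockafellar, Generalized directional derivatives and subgradients of nonconvex functions, *Canadian Journal of Mathematics*, 32, 257–280, 1980.
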